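\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}

\title{Lattice Distributions with the Intersection Property have Tails
Lighter than $\exp(-m\sqrt{\ln m})$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Poisson distributions have the intersection property of Harremo\"es and
Tusn\'ady and the geometric distribution does not. We determine how heavy the
tails of a distribution with this property can be. If the moment generating
function is finite near zero and the gaps in the support have length at most
1, then the property implies
$-\ln P(X\geq x)\geq x(\ln x+\frac12\ln\ln x)^{1/2}-O(x/\sqrt{\ln x})$.
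We construct distributions on the integers that have the property and attain
this bound up to the error term. If the support consists of consecutive
integers and the property is required of the whole exponential family, then
the threshold moves to $\frac12x\ln x-O(x)$, and this is attained as well.
Both results come from non-asymptotic bounds on the moment generating function.
\end{abstract}

\section{Choice of distribution}

In a goodness-of-fit test with one degree of freedom the likelihood ratio
statistic $G^2$ is the square of a signed statistic $G$, and $p$-values are
computed as if $G$ were a standard Gaussian. Harremo\"es and Tusn\'ady
\cite{HT} discovered that for counts this can be as accurate as discreteness
allows, in the sense that
\begin{equation}
P(X<x)\leq\Phi(G(x))\leq P(X\leq x) \label{IP}
\end{equation}
at every point of the support. They called this the \emph{intersection
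property}, conjectured it for binomial distributions, and outlined a proof for
Poisson distributions. They also noted that it fails for the geometric
distribution, and they left open which distributions have it.

The binomial case was settled by Zubkov and Serov \cite{ZS}, who built on work
of Alfers and Dinges \cite{AD}. Harremo\"es \cite{H14,H16} proved one of the
two inequalities for inverse Gaussian distributions, and he showed that
negative binomial distributions have an intersection property when the
Gaussian is replaced by a Gamma distribution. For averages of many independent
variables the shift that corrects $\Phi(G)$ was computed asymptotically in
\cite{GHT} from the formula of Bahadur and Rao \cite{BR}. For an arbitrary
distribution one has the Chernoff bound on the tail of $G^2$, and this bound
cannot be improved \cite{CPZ}. We have found no earlier result that derives
restrictions on a general distribution from (\ref{IP}).

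Here we ask how far the Poisson theorem can be extended in the direction of
the geometric distribution. The function $-\ln P(X\geq x)$ grows like $x\ln x$
in the first case and like $x$ in the second. We assume that the moment
generating function is finite near zero and show that the boundary is
\begin{equation}
\Lambda(x)=x\left(\ln x+\tfrac12\ln\ln x\right)^{1/2}. \label{Lambda}
\end{equation}
If the gaps in the support have length at most 1, then (\ref{IP}) gives
$-\ln P(X\geq x)\geq\Lambda(x)-O(x/\sqrt{\ln x})$ (Theorem~\ref{bound}). No
smoothness or log-concavity is needed, but the condition on the gaps cannot be
dropped (Example~\ref{gaps}). There are distributions on the integers that
satisfy (\ref{IP}) and attain the bound (Theorem~\ref{heavy}).

For binomial and Poisson distributions (\ref{IP}) holds throughout the
exponential family. For distributions on consecutive integers this stronger
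requirement has its own boundary, $\frac12x\ln x$ (Theorems~\ref{family} and
\ref{hermite}). Thus a whole family can have tails that are, on the
logarithmic scale, the square root of Poisson tails, but no heavier.

\begin{notation}
The standard Gaussian variable $Z$ has density $\phi$ and distribution
function $\Phi$. The letters $c$ and $C$ stand for positive absolute constants
that may change from line to line, and $f\asymp g$ means $cg\leq f\leq Cg$.
Constants in $O$-terms are absolute, except in statements about tails as
$x\to\infty$ or $m\to\infty$, where they may depend on the distribution.
\end{notation}

\section{The $G$-transform and its inverse}

Let $X$ have a non-degenerate distribution $P_0$ with mean $\mu_0$ and
variance $\sigma^2$. Throughout the paper $K(\beta)=\ln E\,e^{\beta X}$ is
finite in a neighborhood of zero. The exponential family based on $P_0$
consists of the distributions $P_\beta$ with density $e^{\beta x-K(\beta)}$
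with respect to $P_0$. Put
\[
D(x)=\sup_\beta\,(\beta x-K(\beta)).
\]
If the family has an element $P^x$ with mean $x$, then $D(x)$ is the
information divergence $D(P^x\Vert P_0)$.

\begin{definition}
The \emph{$G$-transform} is $G(x)=\pm(2D(x))^{1/2}$ with the sign of
$x-\mu_0$. We say that $X$ has the \emph{intersection property} if (\ref{IP})
holds for all $x$ in its support. A \emph{gap} of a closed subset of
$\mathbb R$ is a bounded component of its complement. A \emph{lattice
variable} is a variable whose support consists of consecutive integers.
\end{definition}

A closed set $S$ will be called a \emph{net} if it is unbounded in both
directions and its gaps have length at most 1. We write $\fl{x}_S$ for the
largest point of $S$ not exceeding $x$, and we omit $S$ when $S=\mathbb Z$.
For $z\geq0$ the inverse of the $G$-transform is
\[
\xi(z)=\max\{x: D(x)\leq z^2/2\}.
\]
This is finite because $D$ grows at least linearly. It is non-decreasing, and
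since $D$ is convex it is a concave function of $u=z^2/2$.

\begin{lemma}\label{inverse}
Let $\mu_0=0$. For $\beta>0$,
\begin{equation}
K(\beta)\leq\sup_{z\geq0}\,(\beta\xi(z)-z^2/2). \label{dual}
\end{equation}
Suppose further that the gaps of the support have length at most 1 and that
the left inequality in (\ref{IP}) holds on the support. Let $S$ be the net
obtained by adding to the support all points outside its convex hull. Then $X$
has the same distribution as $Q(Z)$ for a non-decreasing function $Q$ with
$Q(z)\geq\fl{\xi(z)}_S$ for $z\geq0$.
\end{lemma}

\begin{IEEEproof}
The function $K$ is convex and lower semi-continuous, so
$K(\beta)=\sup_x(\beta x-D(x))$. Only points $x\geq0$ with $D(x)<\infty$
matter, and they satisfy $x\leq\xi(G(x))$. This gives (\ref{dual}).

Let $Q(z)=\sup\{x:P(X\geq x)\geq\Phi(-z)\}$, so that $Q(Z)$ has distribution
$P_0$. Since $\xi(z)$ lies in the convex hull of the support,
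$x=\fl{\xi(z)}_S$ lies in the support. As $G(x)\leq z$, we get
$P(X\geq x)\geq\Phi(-G(x))\geq\Phi(-z)$, and hence $Q(z)\geq x$.
\end{IEEEproof}

\section{The link to rounding}

Lemma~\ref{inverse} bounds $K$ from above in terms of $\xi$ and from below in
terms of $\xi$ rounded down. The two bounds are compatible only if the
rounding loses enough. The loss is measured by
\[
q(\beta)=\frac{1-e^{-\beta}}{\beta},\qquad\beta>0.
\]
This function is decreasing and satisfies $1/(1+\beta)\leq q(\beta)<1$ and
$-1<\beta q'(\beta)/q(\beta)<0$.

Let $w\geq0$ be bounded and integrable, with level sets $\{w>v\}$ that are
intervals. For every net $S$,
\begin{equation}
\int w(x)e^{-\beta(x-\fl{x}_S)}\dd x\geq
q(\beta)\Big(\int w-2\sup w\Big), \label{round1}
\end{equation}
and for the integers,
\begin{equation}
\int w(x)e^{-\beta(x-\fl{x})}\dd x\leq
q(\beta)\Big(\int w+2\sup w\Big). \label{round2}
\end{equation}
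Indeed, the exponential factor equals 1 on $S$ and has average
$q(\beta\delta)\geq q(\beta)$ over a gap of length $\delta\leq1$. An interval
cuts at most two gaps, so both inequalities hold for indicator functions of
intervals. The general case follows by integrating over $v$.

The next definition is motivated by the formula of Bahadur and Rao
\cite{BR,GHT}. If $P^x=P_\beta$ has variance $V$, that formula suggests
$P(X\geq x)\approx\phi(G)/(V^{1/2}(1-e^{-\beta}))$ for a lattice variable.
This matches $\Phi(-G)\approx\phi(G)/G$ when
$\mathrm d\ln\beta/\mathrm d\ln G=q(\beta)^2$. The formula is not valid for a
single arbitrary distribution and the proofs do not use it, but the
differential equation turns out to be the right one. Its solutions are
$G=aA(\beta)$, where
\[
A(t)=t\exp\int_0^t\big(q(v)^{-2}-1\big)\frac{\dd v}{v}.
\]
We have $\mathrm d\ln A/\mathrm d\ln t=q(t)^{-2}$, and $A(t)/t$ increases from
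1. Since $q(v)^{-2}/v=v+O(ve^{-v})$ for $v\geq1$,
\begin{equation}
A(t)\asymp\frac{t\,e^{t^2/2}}{1+t}. \label{A}
\end{equation}
For $a>0$ and $z,\beta\geq0$ define
\[
\eta_a(z)=\int_0^z\frac{v\dd v}{A^{-1}(v/a)},\qquad
\Psi(\beta)=\frac{\beta^2e^{\beta^2}}{(1+\beta)^4}.
\]
Note that $\Psi(\beta)\geq c\beta^2$.

\begin{lemma}\label{legendre}
We have $\sup_{z\geq0}(\beta\eta_a(z)-z^2/2)\asymp a^2\Psi(\beta)$.
\end{lemma}

\begin{IEEEproof}
The maximum is attained at $z=aA(\beta)$. After the substitution $v=aA(t)$ and
an integration by parts it equals
\[
\frac{a^2}{2}\int_0^\beta\Big(\frac\beta t-1\Big)\dd\big(A(t)^2\big)
=\frac{a^2\beta}{2}\int_0^\beta\frac{A(t)^2}{t^2}\dd t .
\]
Now use (\ref{A}).
\end{IEEEproof}

The following application of Laplace's method treats curves that lie slightly
on either side of the differential equation.

\begin{lemma}\label{laplace}
There is an absolute constant $z_0\geq8$, with $A(\ln z)\geq z$ for
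$z\geq z_0$, such that the following holds. Let $y\geq z_0$ and
$W=[y-y^{1/3},y+y^{1/3}]$. Let $t$ be positive, continuous and piecewise $C^1$
on $W$, and suppose that $\beta=t(y)\leq\ln y$. Let $\eta'(z)=z/t(z)$ on $W$
and put $\ell(z)=zt'(z)/t(z)$.

(a) If $\ell=(1-z^{-1/2})q(t)^2$ on $W$, then for every net $S$,
\[
\int_We^{\beta\fl{\eta(z)}_S}\phi(z)\dd z>e^{\beta\eta(y)-y^2/2}.
\]

(b) Suppose that $(1+z^{-1/2})q(t)^2\leq\ell\leq1$ on $W$ and $\beta\geq1/2$.
Suppose also that $\eta$ is $C^1$ on $\mathbb R$, that $\eta'\geq1$, and that
$z/\eta'(z)$ is increasing on $\mathbb R$. Then
\[
E\,e^{\beta\fl{\eta(Z)}}<e^{\beta\eta(y)-y^2/2}.
\]
\end{lemma}

\begin{IEEEproof}
Put $\varepsilon=y^{-2/3}$ and $\rho=y/(\beta q(\beta))\geq y$. In both cases
$0\leq\ell\leq1$, so on $W$ the ratios $z/y$, $t/\beta$ and $q(t)/q(\beta)$
are all $1+O(\varepsilon)$. Substitute $x=\eta(z)$, put $x_0=\eta(y)$, and let
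\[
B(x)=z^2/2-y^2/2-\beta(x-x_0).
\]
Then $B(x_0)=B'(x_0)=0$, $B'=t-\beta$ and $B''=\ell t^2/z^2$. Hence on
$\eta(W)$,
\begin{align*}
\rho^2B''&\leq1-y^{-1/2}+C\varepsilon&&\text{in case (a)},\\
\rho^2B''&\geq1+y^{-1/2}-C\varepsilon&&\text{in case (b)}.
\end{align*}
Moreover $\dd z=(1+O(\varepsilon))\dd x/(\rho q(\beta))$. Since
$q(\beta)\geq1/(1+\ln y)$, the interval $\eta(W)$ contains all $x$ with
$|x-x_0|\leq r=y^{1/4}\rho$ when $z_0$ is large. The integral over $W$ divided
by $e^{\beta\eta(y)-y^2/2}$ is
\[
L=\frac{1+O(\varepsilon)}{\sqrt{2\pi}\,\rho\,q(\beta)}
\int_{\eta(W)}e^{-B(x)}e^{-\beta(x-\fl{x}_S)}\dd x .
\]

In case (a) we bound $e^{-B}$ from below by the Gaussian function given by the
bound on $B''$, truncated to $|x-x_0|\leq r$, and apply (\ref{round1}). The
truncation causes a relative error $O(e^{-\sqrt y/4})$, and
$1/\rho\leq\varepsilon$. Therefore $L\geq1+y^{-1/2}/2-C\varepsilon$, which
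exceeds 1 for large $y$.

In case (b), (\ref{round2}) gives $L\leq1-y^{-1/2}/2+C\varepsilon$ in the same
way. It remains to add the contribution from outside $W$. The function $B$ is
convex on $\mathbb R$ and $B(x_0\pm r)\geq\sqrt y/2$, so
$B(x)\geq\sqrt y\,|x-x_0|/(2r)$ for $|x-x_0|\geq r$. As $\dd z\leq\dd x$ and
$\rho\leq3y$, that contribution is at most
$(4r/\sqrt y)e^{-\sqrt y/2}=O(\varepsilon)$. The total is less than 1 for
large $y$.
\end{IEEEproof}

\section{The tail bound}

We slide one of these curves under $\xi$ until the two touch, and we derive a
contradiction at the point of contact. This device is borrowed from the
comparison arguments for viscosity solutions \cite{CIL}. It is the reason why
no regularity of the distribution is needed.

\begin{theorem}\label{bound}
Suppose that the gaps in the support of $X$ have length at most 1 and that
$P(X<x)\leq\Phi(G(x))$ on the support. Then for all $\beta\geq0$,
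\begin{equation}
K(\beta)-\beta\mu_0\leq C(1+\sigma^2)\,
\frac{\beta^2e^{\beta^2}}{(1+\beta)^4}, \label{mgf}
\end{equation}
where $C$ is an absolute constant. As $x\to\infty$,
\begin{equation}
-\ln P(X\geq x)\geq\Lambda(x)-O\big(x/\sqrt{\ln x}\big). \label{tail}
\end{equation}
In particular $P(X\geq x)\leq\exp(-x\sqrt{\ln x})$ for all large $x$.
\end{theorem}

\begin{IEEEproof}
For (\ref{mgf}) we may assume $\mu_0=0$. By Lemma~\ref{inverse},
$P(X\geq\xi(1)-1)\geq\Phi(-1)>1/9$, so Chebyshev's inequality gives
$\xi(1)\leq3\sigma+1$. By concavity the one-sided derivatives of $\xi$ with
respect to $u=z^2/2$ are at most $6\sigma+2$ for $z\geq1$.

Put $a=7e^2z_0(1+\sigma)$, and for $z\geq1$ let
\[
t(z)=A^{-1}\Big(\frac za\,e^{2/\sqrt z}\Big),\qquad
\eta(z)=\int_1^z\frac{v\dd v}{t(v)}.
\]
Then $zt'/t=(1-z^{-1/2})q(t)^2$, so $t$ is increasing. Also
$t(z)\leq A^{-1}(z)$, which is at most $\ln z$ for $z\geq z_0$. On $[1,z_0]$
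we have $\mathrm d\eta/\mathrm du=1/t\geq7(1+\sigma)$, so the continuous
function $f=\xi-\eta$ is strictly decreasing there. We claim that
\begin{equation}
\xi(z)\leq\xi(1)+\eta(z+z^{1/3})\quad\text{for }z\geq1. \label{claim}
\end{equation}

Assume that (\ref{claim}) fails at $v$, and put $v'=v+v^{1/3}$. On $[v,v']$ we
have $f\geq\xi(v)-\eta(v')>f(1)$. Hence $v>z_0$, and the minimum of $f$ on
$[1,v']$ is attained at a point $y\in[z_0,v)$. The interval $W$ around $y$
lies in $[1,v']$, so $\eta+f(y)\leq\xi$ on $W$ with equality at $y$.

Let $\beta=t(y)$. In the variable $u$ the concave function $\xi$ is touched
from below at an interior point by a differentiable function with slope
$1/\beta$. Therefore $\xi$ lies everywhere below the line with slope $1/\beta$
through that point, and (\ref{dual}) gives $K(\beta)\leq\beta\xi(y)-y^2/2$. On
the other hand Lemma~\ref{inverse} and Lemma~\ref{laplace}(a), applied to
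$\eta+f(y)$, give
\[
e^{K(\beta)}\geq\int_We^{\beta\fl{\eta(z)+f(y)}_S}\phi(z)\dd z
>e^{\beta\xi(y)-y^2/2}.
\]
This contradiction proves (\ref{claim}).

The derivative of $\eta(z+z^{1/3})$ is at most $z/\tilde t(z)$, where
$\tilde t(z)=t(z)/(1+2z^{-2/3})$. Since $t(z)\leq C+\ln z$,
\[
\ln\frac{A(t)}{A(\tilde t)}\leq\frac{2z^{-2/3}}{q(t)^2}
\leq2(1+t)^2z^{-2/3}\leq C .
\]
Thus $\tilde t(z)\geq A^{-1}(z/b)$ for a fixed multiple $b\geq a$ of $a$.
Further $\eta(2)\leq2/t(1)\leq Ca$. Therefore (\ref{claim}) and the
monotonicity of $\xi$ give $\xi(z)\leq Cb+\eta_b(z)$ for all $z\geq0$. By
(\ref{dual}) and Lemma~\ref{legendre},
\[
K(\beta)\leq Cb\beta+Cb^2\Psi(\beta).
\]
This proves (\ref{mgf}) for $\beta\geq1/b$, and it shows that $K(1/b)\leq C$.
For $\beta<1/b$ the quantity $e^{\beta x}-1-\beta x$ is at most
$\beta^2x^2/2$ when $x\leq0$ and at most $(\beta b)^2e^{x/b}$ when $x\geq0$.
Taking expectations gives $K(\beta)\leq Cb^2\beta^2$, which completes the
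proof of (\ref{mgf}).

Finally let $\beta_x=\Lambda(x)/x$. Then $e^{\beta_x^2}=x\sqrt{\ln x}$, so
$K(\beta_x)\leq O(x/\sqrt{\ln x})$, and (\ref{tail}) is the Chernoff bound at
$\beta_x$. The last assertion holds because $\Lambda(x)-x\sqrt{\ln x}$ is
asymptotic to $x\ln\ln x/(4\sqrt{\ln x})$.
\end{IEEEproof}

Applied to $-X$, the theorem bounds the left tail under the right inequality
in (\ref{IP}). So a lattice variable with the intersection property has an
entire moment generating function. This excludes all negative binomial
distributions. The bound also excludes the Neyman type A distributions, for
which $K$ is finite but doubly exponential.

If the support is an interval, we may apply (\ref{mgf}) to $X/h$ and let
$h\to0$, which gives $K(\beta)-\beta\mu_0\leq C\sigma^2\beta^2$. Consequently
the inequality $\Phi(G(x))\leq P(X\leq x)$, proved for Gamma distributions in
\cite{HT}, can hold on an interval support only if the left tail is
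sub-Gaussian.

\begin{example}\label{gaps}
With unbounded gaps the tail bound fails. Let $N$ be large, and let $X$ take
the values $x_k=N(4^k-1)$, $k\geq0$, with probabilities determined by
\[
\ln(p_k/p_{k+1})=(1-2^{-k-1})(x_{k+1}-x_k).
\]
Then $K$ is finite for $\beta<1$, and $p_k\geq e^{-x_k-1}$ violates
(\ref{tail}). For $k\geq1$ and $\beta=1-3\cdot2^{-k-2}$ we have
$P_\beta(x_j)/P_\beta(x_k)\leq\exp(-2^{-k-2}|x_j-x_k|)$, so
$P_\beta(x_k)>1/2$. Hence $p_k\leq e^{-D(x_k)}<2p_k$. As $\mu_0<x_1$, the
usual bounds on the Gaussian tail give
\[
c\,p_k(1+x_k)^{-1/2}\leq\Phi(-G(x_k))<p_k .
\]
The left side exceeds $2p_k\exp(-3N4^k/2)\geq P(X>x_k)$. At $x_0$ we have
$0<\Phi(G(0))<1/2<p_0$. Thus $X$ has the intersection property.
\end{example}

\section{The heaviest tails}

We now round a curve that lies on the other side of the differential equation.

\begin{theorem}\label{heavy}
For every sufficiently large $s$ there is a variable $M$ with support
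$\mathbb Z$ and standard deviation $\sigma=s+O(1)$ that satisfies (\ref{IP})
with strict inequalities and has
\[
K(\beta)-\beta\mu_0\geq c(1+\sigma^2)\,\Psi(\beta)\quad\text{for }\beta\geq1.
\]
As $m\to\infty$,
\[
-\ln P(M\geq m)=\Lambda(m)+O\big(m/\sqrt{\ln m}\big).
\]
\end{theorem}

\begin{IEEEproof}
Let $t(z)=z/s$ for $z\leq s$, and let
\[
t(z)=A^{-1}\Big(A(1)\frac zs\,e^{2/\sqrt s-2/\sqrt z}\Big)
\quad\text{for }z\geq s.
\]
This is an increasing bijection of $\mathbb R$. Define
\[
\eta(z)=\int_0^z\frac{v\dd v}{t(v)},\qquad M=\fl{\eta(Z)}.
\]
For $z\leq s$ we have $\eta(z)=sz$. For $z>s$ we have $t>1$ and
$zt'/t=(1+z^{-1/2})q(t)^2\leq2q(1)^2<1$. Hence $\eta$ is convex,
$\eta'\geq s$, and
\begin{equation}
0\leq\eta(z)-sz\leq(z-s)_+^2/2. \label{linear}
\end{equation}
In particular $\sigma=s+O(1)$. We also note that
\begin{equation}
A(t(z))\leq Cz/s\quad\text{for }z>0. \label{tupper}
\end{equation}

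Put $g=\eta^{-1}$ and $J=g^2/2$. Then $J'=t\circ g$, so $J$ is convex. Its
conjugate is
\[
K_0(\beta)=\max_z\,(\beta\eta(z)-z^2/2),
\]
and the maximum is attained at the point $y$ with $t(y)=\beta$. The main step
is to show that
\begin{equation}
\begin{aligned}
K_0(\beta)-\beta&<K(\beta)<K_0(\beta)&&\text{for }\beta>0,\\
K_0(\beta)&<K(\beta)<K_0(\beta)-\beta&&\text{for }\beta<0.
\end{aligned}\label{sandwich}
\end{equation}

By convexity $M>\eta(y)+\eta'(y)(Z-y)-1$. Since $\beta\eta'(y)=y$, the
cumulant generating function of the right side takes the value
$K_0(\beta)-\beta$ at $\beta$. This gives the two inequalities that involve
$K_0(\beta)-\beta$.

Let $\beta\geq1/2$. Then $y\geq s/2$, so $W\subset[s/3,\infty)$ for large $s$.
On $[s/3,s]$ we have $zt'/t=1\geq(1+z^{-1/2})q(t)^2$, because
$q(t)\leq q(1/3)<1$. By (\ref{tupper}), $\beta\leq\ln y$. Therefore
Lemma~\ref{laplace}(b) applies and gives $K(\beta)<K_0(\beta)$.

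Let $\beta\leq1/2$. Then $K_0(\beta)=s^2\beta^2/2$, and a Gaussian change of
measure gives
\[
K(\beta)-K_0(\beta)=\ln E\,e^{\beta U},
\]
where $U=\fl{\eta(Y)}-sY$ and $Y=Z+s\beta$. If $Y\leq s$ then
$U=\fl{sY}-sY$. If $Y>s$ then $Z>s/2$, and $U\leq Z^2/2$ by (\ref{linear}).
Applying (\ref{round2}) to the density of $sY$, we obtain
\[
E\,e^{U/2}\leq q(1/2)(1+1/s)+E\big[e^{Z^2/4};Z>s/2\big].
\]
For large $s$ this is less than 1, uniformly in $\beta\leq1/2$. By Jensen's
inequality $E\,e^{\beta U}<1$ for $0<\beta\leq1/2$. Jensen's inequality also
gives $EU<0$, and so $E\,e^{\beta U}>1$ for $\beta<0$. This proves
(\ref{sandwich}). Taking $\beta=0$ and using $U>-1$, we also get $-1<\mu_0<0$.

Since $P(M<m)=\Phi(g(m))$, the strict intersection property says that
$g(m)<G(m)<g(m+1)$ for all integers $m$. Write
$D(m)=\hat\beta m-K(\hat\beta)$, where $K'(\hat\beta)=m$.

If $m\geq0$, then $G(m)$ and $\hat\beta$ are positive, and (\ref{sandwich})
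gives
\[
D(m)<\hat\beta(m+1)-K_0(\hat\beta)\leq J(m+1).
\]
For $m\geq1$ the choice $\beta=J'(m)>0$ gives
$D(m)\geq\beta m-K(\beta)>J(m)$, and for $m=0$ we have $G(0)>0=g(0)$.

If $m\leq-1$, then $G(m)$ and $\hat\beta$ are negative, and
\[
D(m)<\hat\beta m-K_0(\hat\beta)\leq J(m).
\]
For $m\leq-2$ the choice $\beta=J'(m+1)<0$ gives
$D(m)>\beta(m+1)-K_0(\beta)=J(m+1)$, and for $m=-1$ we have $G(-1)<0=g(0)$.
The intersection property follows.

By (\ref{tupper}), $\eta\geq\eta_{s/C}$ on $[0,\infty)$, so
Lemma~\ref{legendre} gives $K_0(\beta)\geq cs^2\Psi(\beta)$ for
$\beta\geq0$. Together with $K(\beta)-\beta\mu_0>K_0(\beta)-\beta$ this proves
the lower bound on $K$.

For the tail let $\beta_m=\Lambda(m)/m$. The logarithmic derivative of
$e^{\beta^2}/\beta^2$ is at least $\beta$ when $\beta\geq\sqrt2$. Hence for
large $m$ and $\beta=\beta_m+v/\beta_m$ with $v\geq0$ we have
$K_0(\beta)\geq c\,e^vm/\beta_m$, and therefore
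\[
\beta m-K_0(\beta)\leq\Lambda(m)+(v-c\,e^v)\,m/\beta_m .
\]
For $\beta\leq\beta_m$ the left side is at most $\Lambda(m)$. Thus
$J(m)\leq\Lambda(m)+O(m/\sqrt{\ln m})$. Since
\[
-\ln P(M\geq m)=-\ln\Phi(-g(m))=J(m)+O(\ln g(m)),
\]
this gives one half of the tail formula. The other half is (\ref{tail}).
\end{IEEEproof}

So for $\beta\geq1$ and large variance, only the absolute constant in
(\ref{mgf}) can be improved.

\section{The intersection property for a whole family}

When $\beta$ is large, the intersection property of $P_\beta$ at a fixed point
is a statement about the far left tail of $P_\beta$. It gives a stronger
restriction on $K$.

\begin{theorem}\label{family}
Let $M$ be a lattice variable such that every $P_\beta$ with $\beta\geq0$ has
the intersection property. Then for $\beta\geq0$,
\[
K(\beta)-\beta\mu_0\leq C(1+\sigma^2)\,e^{2\beta},
\]
and $-\ln P(M\geq m)\geq\frac12m\ln m-O(m)$ as $m\to\infty$.
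\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{bound}, $K(\beta)$ is finite for all $\beta\geq0$. By
Chebyshev's inequality there is an integer $k$ with $|k-\mu_0|\leq2\sigma$ and
$p=P(M=k)\geq3/(16\sigma+4)$. If $K'(\beta)\leq k+1$, then convexity gives
$K(\beta)-\beta\mu_0\leq\beta(2\sigma+1)$.

Otherwise $k+1$ is in the support and below the mean of $P_\beta$. The
divergence of $P^{k+1}$ from $P_\beta$ is
\[
\Delta=D(k+1)-\beta(k+1)+K(\beta)>0 .
\]
The left inequality in (\ref{IP}) for $P_\beta$ at the point $k+1$ gives
\[
p\,e^{\beta k-K(\beta)}\leq\Phi\big(-\sqrt{2\Delta}\big)
\leq\frac{e^{-\Delta}}{\sqrt{4\pi\Delta}} .
\]
Since $D\geq0$, this implies $\sqrt{4\pi\Delta}\leq e^\beta/p$. The first
assertion now follows from $K(\beta)-\beta\mu_0\leq\Delta+\beta(2\sigma+1)$.
The second is the Chernoff bound at $\beta=\frac12\ln m$.
\end{IEEEproof}

In particular the variables of Theorem~\ref{heavy} show that the intersection
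property is not preserved under exponential tilting. Next we show that the
exponent $2\beta$ is attained. The calculation for small $\theta$ in the proof
is a version of the expansion of Lugannani and Rice \cite{LR} and its lattice
form \cite{Daniels}. We give the details because the error has to be uniform
over the whole family.

\begin{theorem}\label{hermite}
Let $M=N_1-N_2+2N_3-2N_4$, where the $N_i$ are independent Poisson variables
with mean $\lambda$. If $\lambda$ is sufficiently large, then every $P_\beta$,
$\beta\in\mathbb R$, satisfies (\ref{IP}) with strict inequalities. Moreover
$K(\beta)\asymp(1+\sigma^2)e^{2\beta}$ for $\beta\geq1$, and
$-\ln P(M\geq m)=\frac12m\ln m+O(m)$.
\end{theorem}

\begin{IEEEproof}
We have $K(\beta)=2\lambda(\cosh\beta+\cosh2\beta-2)$ and
$\sigma^2=10\lambda$, which gives the claim about $K$. The tail formula
follows from the Chernoff bound at $\frac12\ln m$ and from the probability
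that $N_3=\lceil m/2\rceil$ while the other $N_i$ vanish.

Fix $\beta$ and an integer $m$, and let $K'(\hat\beta)=m$. By symmetry we may
assume that $\theta=\hat\beta-\beta\geq0$. Put
\begin{gather*}
k(v)=K(\hat\beta+v)-K(\hat\beta)-mv,\\
s^2=k''(0)\geq10\lambda,\qquad\gamma=k'''(0)/s^2 .
\end{gather*}
On the real line $|k'''|\leq2k''$ and $|k''''|\leq4k''$. In particular
$|\gamma|\leq2$. The $G$-transform of $m$ under $P_\beta$ is
$w=(2k(-\theta))^{1/2}$. Let $p_j=P^m(M=m+j)$, let
$T=\sum_{j\geq0}p_je^{-\theta j}$, and let
\[
R(w)=e^{w^2/2}\Phi(-w)=\int_0^\infty e^{-wr}\phi(r)\dd r .
\]
Since $P_\beta(M=m+j)=p_je^{-\theta j-w^2/2}$, we have to prove
\begin{equation}
T-p_0<R(w)<T. \label{goal}
\end{equation}

The characteristic function $\chi(y)=e^{k(iy)}$ of $(p_j)$ has modulus
\[
\exp\big(-2\lambda\cosh\hat\beta\,(1-\cos y)
-2\lambda\cosh2\hat\beta\,(1-\cos2y)\big).
\]
This is at most $e^{-s^2y^2/5}$ for $|y|\leq\pi/2$. It is at most $e^{-s/3}$
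for $\pi/2\leq|y|\leq\pi$, because $s^2\leq18\lambda\cosh^2\hat\beta$ and
$\lambda\geq1$. We also have $|k'''(iy)|\leq2s^2$ and $|k''''(iy)|\leq4s^2$.
So for $|y|\leq\pi/2$ Taylor's formula gives
\begin{multline}
\chi(y)=e^{-s^2y^2/2}\big(1+\gamma s^2(iy)^3/6\big)\\
+O\big((s^2y^4+s^4y^6)e^{-s^2y^2/5}\big). \label{edge}
\end{multline}
Fourier inversion yields $p_j=\phi(j/s)/s+O(s^{-2})$, uniformly in $j$.

First let $0<\theta\leq\delta$, where $\delta$ is a small absolute constant,
and put $u=s\theta$. Then
\[
T-\frac{p_0}2=\frac1{2\pi}\int_{-\pi}^{\pi}\chi(y)
\Big(\frac1{1-e^{-\theta-iy}}-\frac12\Big)\dd y .
\]
The factor in parentheses is $1/(\theta+iy)+O(\theta+|y|)$. By (\ref{edge}),
up to an error $O(\theta/s+s^{-2})$ the right side equals
\begin{multline*}
\frac1{2\pi}\int_{\mathbb R}e^{-v^2/2}\,
\frac{1+\gamma(iv)^3/(6s)}{u+iv}\dd v\\
=R(u)+\frac{\gamma}{6s}\big((u^2-1)\phi(0)-u^3R(u)\big).
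\end{multline*}
Here we used $(iv)^3=(u+iv)(u^2-iuv-v^2)-u^3$. On the other hand
$w=u(1-\gamma\theta/6+O(\theta^2))$. We have $R'(u)=uR(u)-\phi(0)$,
$|R'(u)|\leq u^{-2}$ and $|R''(u)|\leq2u^{-3}$. Hence
\[
R(w)=R(u)+\frac{\gamma}{6s}\big(u^2\phi(0)-u^3R(u)\big)+O(\theta/s).
\]
Subtracting, and using $p_0=\phi(0)/s+O(s^{-2})$, we get
\[
T-p_0/2-R(w)=p_0\big(-\gamma/6+O(\delta+1/s)\big).
\]
We fix $\delta$ so small that the right side is at most $0.4\,p_0$ in absolute
value for large $\lambda$. By continuity this also holds at $\theta=0$. Thus
(\ref{goal}) holds for $\theta\leq\delta$.

Now let $\theta\geq\delta$. Since $e^{-2|v|}\leq k''(v)/s^2\leq e^{2|v|}$,
\[
h(-\theta)\leq w^2/s^2\leq h(\theta),\qquad
h(\theta)=\frac{e^{2\theta}-1-2\theta}{2}.
\]
As $s\to\infty$ we have, uniformly in $\theta\geq\delta$,
\[
T\sim\frac{\phi(0)}{s(1-e^{-\theta})},\qquad
T-p_0\sim\frac{\phi(0)}{s(e^\theta-1)},
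\]
and $R(w)\sim\phi(0)/w$. The function $(e^\theta-1)^2-h(\theta)$ vanishes at
zero and has derivative $(e^\theta-1)^2$ on $\mathbb R$. Therefore the ratios
$(e^\theta-1)^2/h(\theta)$ and $h(-\theta)/(1-e^{-\theta})^2$ exceed 1 for
$\theta>0$. They tend to 2 and $\infty$ respectively, so they are bounded away
from 1 on $[\delta,\infty)$. This gives (\ref{goal}) for all large $\lambda$.
\end{IEEEproof}

\section{Discussion}

On the scale of $-\ln P(M\geq m)$ there are now four landmarks for lattice
variables. The geometric distribution, at order $m$, lacks the intersection
property. The property first becomes possible for a single distribution at
$m\sqrt{\ln m}$ and for a whole exponential family at $\frac12m\ln m$. The
Poisson distributions lie at $m\ln m$. Any extension of the Poisson theorem of
\cite{HT} to a class of lattice variables must respect the first of these two
thresholds, and also the second if the class is closed under tilting.

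Our bounds are necessary conditions and do not characterize the distributions
with the intersection property. We have not determined the best constant in
(\ref{mgf}), and the two extremal constructions require a large variance. It
would be interesting to know how the threshold depends on the growth of the
gaps between the bounded case of Theorem~\ref{bound} and the geometric growth
in Example~\ref{gaps}.

\end{document}
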